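# THE LARGEST EXPONENT FOR ℓ₀–ℓₚ EQUIVALENCE IN OVERCOMPLETE BASES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An $M\times N$ overcomplete basis in general position determines every $L$-sparse signal once $M\ge 2L$. Minimizing the $\ell_p$ quasi-norm then recovers all such signals, provided that $p$ is small enough. We determine how small. For $2L\le M\le 3L$, the largest exponent permitted by any basis has order
$$\frac{M-2L+1}{L\log(N/L)}.$$
This holds up to a factor $O(\log^2M)$ for all $N\ge 2M$, and up to an absolute constant when $N$ is large. For Gaussian bases we find the exact asymptotic value of the largest exponent throughout the range $M=O(L)$. At the uniqueness limit $M=2L$ it is $(1+o(1))/(2L\log(N/L))$. The bounds for general bases rest on a rigidity property: equivalence near the uniqueness limit forces null vectors with small support to have entries of nearly equal size.

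## 1. INTRODUCTION

Let $A\in\mathbb R^{M\times N}$ with $M<N$, and suppose that $y=Ax$ for a signal $x$ with at most $L$ nonzero entries. We compare the problems

$$\min\|x\|_0^0\ \text{ subject to } y=Ax\qquad(\ell_0\text{ problem})\tag{1}$$

$$\min\|x\|_p^p\ \text{ subject to } y=Ax,\quad 0<p\le1\qquad(\ell_p\text{ problem})\tag{2}$$

Problem (1) recovers all $L$-sparse signals exactly when every $2L$ columns of $A$ are independent, which is possible with $M=2L$. Malioutov, Çetin and Willsky [1] proved that (2) attains the same limit as $p\to0$. Their condition uses an order statistic $S(A)$ of the null vectors. It leaves open how large $p$ can be in terms of the dimensions, and whether a well chosen basis allows a much larger exponent than a typical one.

Later sufficient conditions express an admissible exponent through restricted isometry constants [3, 4], and the dependence of the null space constant on $p$ is studied in [5]. For Gaussian matrices, Chartrand and Staneva [6] showed that $C_1(p)L+pC_2(p)L\log(N/L)$ rows suffice, but their first term does not come down to $2L$. Exact thresholds for $M/N\to1$ appear in [8], and bounds for fixed $M/N$ in [8, 9].

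For arbitrary matrices, Foucart, Pajor, Rauhut and Ullrich [7] proved that a number of rows of order $pL\log(N/L)$ is necessary. At $M=2L$ this gives only $p=O(1/\log(N/L))$. McMullen and Shephard [10] had shown, in the language of polytopes, that $p=1$ requires $M\ge 3L-1$ when $N\ge M+2$.

We show that the cost of a positive exponent is paid *in addition to* the $2L$ rows needed for uniqueness. The surplus $M-2L+1$ must itself be of order $pL\log(N/L)$, up to a factor $\log^2M$ which disappears for large $N$. In that case the bound on $p$ from [7] improves by a factor of order $L$ at $M=2L$. Gaussian bases attain this order, and for them we obtain the exact constant. All results concern global minimizers and real data.

## 2. THE CRITICAL EXPONENT

We use two facts from [2]. First, every $L$-sparse signal is the unique solution of (2) if and only if
$$\|z_S\|_p^p<\|z_{S^c}\|_p^p\quad\text{for all } z\in Null(A)\setminus\{0\},\ |S|\le L.\tag{3}$$
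Second, (3) for one exponent implies (3) for all smaller ones.

Define the *critical exponent* $p(A)$ as the supremum of the $p\in(0,1]$ satisfying (3), or zero if there are none. Let $p^*(M,N,L)$ be its supremum over all $M\times N$ matrices. Throughout,
$$r=M-2L+1,\qquad \Lambda=\log(N/L).$$
The letters $c,C$ denote positive absolute constants, which may change from line to line.

**Theorem 1 (Critical exponent of the best basis)** *Let $L\ge2$, $2L\le M\le3L$ and $N\ge2M$. Then*
$$c\,\frac{r}{L\Lambda}\ \le\ p^*(M,N,L)\ \le\ C\,\frac{r}{L\Lambda}\,\min(\Lambda,\log^2M).\tag{4}$$
*If $r\Lambda\ge M\log^2M$, then*
$$p^*(M,N,L)\le C\,\frac{r}{L\Lambda}.\tag{5}$$

Thus for fixed $M$ and $L$ and all large $N$, the best exponent is determined up to an absolute constant. For $M>3L$ the surplus $r$ is comparable to $M$, and the bound of [7] already has the form (5).

Call a basis Gaussian if its entries are independent $\mathcal N(0,1/M)$ variables.

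**Theorem 2 (Critical exponent of a Gaussian basis)** *Let $L\to\infty$, $N/L\to\infty$ and $2L\le M=O(L)$. Put $m=1+r/L$, and let $\lambda(m)$ be the positive solution of*
$$m\,e^{-\lambda/m}=1+\lambda.\tag{6}$$
*For a Gaussian basis, $p(A)\Lambda/\lambda(m)\to1$ in probability.*

Since $\lambda(m)\sim(m-1)/2$ as $m\to1$, we get $p(A)\sim r/(2L\Lambda)$ whenever $r=o(L)$. Each further row therefore raises the exponent by the same amount, starting from $M=2L$. For $M=3L$ and $M=4L$, the limits of $p(A)\Lambda$ are about $0.53$ and $1.09$.

## 3. NULL VECTORS NEAR THE UNIQUENESS LIMIT

In this section and the next, the dimensions are as in Theorem 1 and $A$ satisfies (3). In particular, every nonzero null vector has more than $2L$ nonzero entries. Set
$$\eta=M^{-5/p}.$$

**Lemma 1 (Flatness)** *Let $z\in Null(A)$ and $|T|>L$. If $\kappa$ is the $(L+1)$-st largest of the numbers $|z_i|^p$, $i\in T$, then*
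$$\sum_{i\in T}\big||z_i|^p-\kappa\big|\le(|T|-2L)\kappa+\|z_{T^c}\|_p^p.$$

*Proof.* Let $S$ index the $L$ largest entries in $T$. The left side equals $\|z_S\|_p^p-\|z_{T\setminus S}\|_p^p+(|T|-2L)\kappa$. Apply (3). ∎

When $z$ is supported on $M+1$ indices, the total relative deviation is at most $r$. The next lemma transfers this information to null spaces of higher dimension.

**Lemma 2 (Comparison of determinants)** *Let $J,R$ be disjoint index sets with $|J|+|R|=M+w$ and $1\le w\le|R|\le M$. Let $b_i\in\mathbb R^w$, $i\in J\cup R$, have norm at most $M$. Suppose that for each unit vector $\alpha$, the vector with entries $z_i=\langle b_i,\alpha\rangle$ on $J\cup R$, and zero elsewhere, lies in $Null(A)$ and has $\|z\|_2\ge1$.*

*Choose the following three sequences independently:*

- *indices $i_1,\dots,i_w\in J$ with linearly independent $b_{i_t}$, where $i_t$, given its predecessors, is uniform on a set of at least $x_t$ indices;*
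- *a uniformly random sequence $k_1,\dots,k_w$ of distinct elements of $R$;*
- *independent vectors $g_1,\dots,g_w$, uniform on $[-1,1]^w$.*

*Put $\tilde b_t=b_{k_t}+\eta g_t$. Then*
$$\mathbb E\log\frac{|\det(b_{i_1},\dots,b_{i_w})|}{|\det(\tilde b_1,\dots,\tilde b_w)|}
\le Cw\log M+\frac{Cr}{p}\sum_{t=1}^w\left(\frac1{x_t}+\frac{\log M}{|R|-t+1}\right).$$

*Proof.* We exchange one vector at a time. Let
$$D_t=|\det(b_{i_1},\dots,b_{i_t},\tilde b_1,\dots,\tilde b_{w-t})|,$$
which is almost surely positive. Condition on $i_1,\dots,i_{t-1}$ and on the first $w-t$ pairs $(k_l,g_l)$. Let $\alpha$ be a unit normal to the $w-1$ vectors common to $D_t$ and $D_{t-1}$, and let $z$ be the corresponding null vector. Then
$$\frac{D_t}{D_{t-1}}=\frac{|z_{i_t}|}{|z_k+\eta\langle g,\alpha\rangle|},\qquad k=k_{w-t+1},\quad g=g_{w-t+1}.\tag{7}$$

Let $T$ consist of the $M+1$ indices of $J\cup R$ on which we have not conditioned. Entries of $z$ outside $T$ are at most $\eta\sqrt M$, so $\|z_{T^c}\|_p^p\le M^{-7/2}$. Also $1/M\le\max_i|z_i|^p\le M$. Lemma 1 gives $1/M\le(r+1)\kappa+M^{-7/2}$, so $1/(2M^2)\le\kappa\le M$. Applying it again,
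$$\sum_{i\in T}\big||z_i|^p/\kappa-1\big|\le2r.$$
We have $\log x\le x-1$, and $\log(1/x)\le12(1-x)\log M$ on $[M^{-6},1]$. Hence
$$\sum_{i\in T}\log^+\frac{|z_i|^p}{\kappa}\le2r,\qquad
\sum_{i\in T}\log^+\frac{\kappa}{\max(|z_i|,\eta)^p}\le24r\log M.\tag{8}$$

Both $|\langle g,\alpha\rangle|$ and the density of $\langle g,\alpha\rangle$ are bounded by $\sqrt M$. Therefore
$$\mathbb E_g\log|z_k+\eta\langle g,\alpha\rangle|\ge\log\max(|z_k|,\eta)-C\log M.$$
The indices $i_t$ and $k$ are uniform on subsets of $T$ of sizes at least $x_t$ and $|R|-w+t$. Average the logarithm of (7) using (8), and sum over $t$. ∎

The size of $N$ enters through a standard pigeonhole argument, similar to the packing argument of [7].

**Lemma 3 (Approximate dependence)** *Among any $n\ge M^2$ vectors $a_i\in\mathbb R^M$ of norm at most $M$, there are a set $J$ with $L/3\le|J|\le L$ and signs $\epsilon_i$ such that*
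$$\Big\|\sum_{i\in J}\epsilon_ia_i\Big\|_2\le M^Cn^{-1/18}.$$

*Proof.* Let $k=\lfloor L/2\rfloor$, so $k\ge L/3\ge M/9$. Sums of $k$ of the vectors lie in $[-M^2,M^2]^M$. Divide this cube into $q^M$ equal cubes, where $q=\lfloor(\sqrt n/(4k))^{k/M}\rfloor$.

One cube contains the sums of at least $(n/k)^k/q^M\ge4^kn^{k/2}$ subsets. At most $2^kn^{k/2}$ subsets share half or more of their elements with a given one. So two subsets with sums in this cube share fewer than $k/2$ elements. Subtract their sums. ∎

## 4. NECESSARY CONDITIONS FOR GENERAL OVERCOMPLETE BASES

We now prove the upper bounds in Theorem 1. Replacing dependent rows by independent ones preserves (3), so we may assume that $A$ has rank $M$. Choose a set $E$ of $M$ columns with largest absolute determinant, and apply row operations so that $A_E=I$. By Cramer's rule, all entries of $A$ then have magnitude at most one.

Lemma 3 supplies a null vector with very unequal entries. Its support, however, can have size $M+|J|$, and Lemma 1 applied to it loses the factor $r/L$. The task is to obtain unequal entries on only $M+O(r)$ indices.

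### 4.1. The bound $p\le Cr/L$

Take a two-dimensional space of null vectors supported on $M+2$ indices, and let $b_i\in\mathbb R^2$ be the rows of a basis matrix for it. Write $[ij]=|\det(b_i,b_j)|$. If $b_i\ne0$, then $(\det(b_i,b_j))_j$ is a nonzero null vector vanishing at $i$. Lemma 1 gives $\kappa_i>0$ with
$$\sum_{j\ne i}\big|[ij]^p/\kappa_i-1\big|\le r.$$

At least $2L+1$ of the $b_i$ are nonzero. Order them by angle modulo $\pi$ and split them into four consecutive groups, each of size at least $L/3$. By averaging, we can choose representatives $1,2,3,4$ whose twelve deviations $|[ij]^p/\kappa_i-1|$ sum to at most $x=36r/L$.

If $x\ge1/2$ there is nothing to prove. Otherwise $([ij]/[ik])^p\ge e^{-3x}$ for distinct representatives $i,j,k$. The identity
$$[13][24]=[12][34]+[14][23]$$
shows that a product of two such ratios is at most $1/2$. Thus $2^{-p}\ge e^{-6x}$, and $p\le Cr/L$.

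### 4.2. The bound $p\le Cr\log^2M/(L\Lambda)$

By Section 4.1 we may assume $\Lambda\ge C_0\log^2M$, with $C_0$ large. Lemma 3 then gives a signed sum of norm at most $e^{-\Lambda/40}$ within any $N/2$ columns. Take such a sum outside $E$ and complete it to a null vector using $E$. Condition (3) gives $1\le Me^{-p\Lambda/40}$, so $\eta\le e^{-\Lambda/8}$.

*Choice of scale.* Put $H=\lceil\log_2M\rceil$ and $\Delta=\Lambda/(40H)$. Then $\Delta$ is a large multiple of $\log M$. For $0\le h\le H$, let $\nu_h(S)$ count the singular values of $A_S$ that are at most $e^{-h\Delta}$. Define
$$n_h=\max_{|F|\le hM}\ \min\left\{\frac{|S|}{\nu_h(S)}:\ 1\le|S|\le L,\ S\cap(E\cup F)=\emptyset\right\}.$$
The signed sums above show that $1\le n_h\le L$. Hence $n_h\le2n_{h-1}$ for some $h\ge1$. Fix this $h$, and a set $F$ attaining the maximum for $n_{h-1}$.

Successively choose disjoint sets $S_l$ outside $E\cup F$, with $|S_l|\le L$ and $|S_l|\le n_h\nu_h(S_l)$. Stop when their union $J$ has more than $L/2$ elements. Each choice is possible because at most $hM$ columns outside $E$ have been excluded. With $w=\sum_l\nu_h(S_l)$, we have
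$$|J|\le3M/4,\qquad n_{h-1}\ge L/(4w).\tag{9}$$

*A null space that is small outside $J$.* The matrix $A_J$ has at least $w$ singular values not exceeding $\sqrt Me^{-h\Delta}$. So there is an orthogonal projection $P$ of rank $M-|J|+w$ with $\|PA_J\|\le\sqrt Me^{-h\Delta}$.

Choose $R\subset E$ of size $M-|J|+w$ whose projected columns span the largest volume. Every projected coordinate vector has coefficients of magnitude at most one in this basis. A null vector $z$ supported on $J\cup R$ satisfies $PA_Rz_R=-PA_Jz_J$, and therefore
$$|z_k|\le Me^{-h\Delta}\|z\|_2\qquad(k\in R).\tag{10}$$
Take a $w$-dimensional space of such null vectors, and let $b_i$ be the rows of an orthonormal basis matrix for it. By (10), the bound on $\eta$ and Hadamard's inequality,
$$|\det(\tilde b_1,\dots,\tilde b_w)|\le(2Me^{-h\Delta})^w.\tag{11}$$

*Many large determinants inside $J$.* Let $\tau=M^{-3}e^{-(h-1)\Delta}$. Given $i_1,\dots,i_{t-1}$, let $S$ be the set of $i\in J$ for which $b_i$ has distance at least $\tau$ from the span of the earlier vectors.

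The null vectors in our space that vanish at $i_1,\dots,i_{t-1}$ form a space of dimension $u=w-t+1$. A unit vector $z$ in it has all entries outside $S$ bounded by $\tau$, by the definition of $S$ and by (10). Consequently
$$\|z_S\|_2\ge\tfrac12,\qquad\|Az_S\|_2\le2M^{3/2}\tau\le e^{-(h-1)\Delta}\|z_S\|_2.$$
Thus $\nu_{h-1}(S)\ge u$. Either $|S|>L$ or $|S|\ge un_{h-1}$, and in both cases (9) gives $|S|\ge uL/(4w)$. Choose $i_t$ uniformly from $S$. By construction, $|\det(b_{i_1},\dots,b_{i_w})|\ge\tau^w$.

Apply Lemma 2 with $x_t=(w-t+1)L/(4w)$. Using (11) and $|R|-w\ge M/4$, we get
$$w(\Delta-C\log M)\le\frac{Cr}{p}\cdot\frac{w\log M}{L}.$$
So $p\le Cr\log M/(L\Delta)$, which completes the upper bound in (4). ∎

### 4.3. Removing the logarithmic factor

Assume $r\Lambda\ge M\log^2M$. In proving (5) we may suppose $p\ge r/(L\Lambda)$. We may also suppose $\Lambda\ge C_1\log M$ with $C_1$ large, since otherwise $\log M\le C_1$ and (4) suffices.

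The plan is to find many columns that do not concentrate near any hyperplane. For a set $X$ of at least $M$ columns outside $E$, put
$$\Sigma_X=\eta^2I+\frac1{|X|}\sum_{a\in X}aa^{\mathsf T}.$$

*The determinants cannot vary much.* If $|B|=M$, apply Lemma 2 with $J=B$, $R=E$, $w=M$ and the null vectors $(\alpha,-A_B\alpha)$, taking $B$ in random order. The numerator equals one. The denominator is at most $\prod_l(\sigma_l(A_B)+\eta M)$, whose square is at most $(2M^2)^M\det\Sigma_B$. Hence
$$\log\det\Sigma_B\ge-CM\Lambda\log^2M\ge-Cr\Lambda^2.$$
Concavity of $\log\det$ extends this bound to every $X$. Since also $\Sigma_X\preceq2MI$, there is an absolute constant $C_2$ with $|\log\det\Sigma_X|\le C_2r\Lambda^2$.

*Choice of columns.* Let $\theta=4C_2r\Lambda$, and choose $X$ to maximize $\theta\log|X|-\log\det\Sigma_X$. Comparison with the set of all columns outside $E$ gives $|X|\ge\sqrt N/2$.

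Put $s=\Lambda/80$. Consider a vector $f$ with $f^{\mathsf T}\Sigma_Xf=1$ and $\eta\|f\|_2\le e^{-s}$. Let
$$X'=\{a\in X:|\langle f,a\rangle|\le e^{-s}\},\qquad q=|X'|/|X|.$$
We claim that
$$q^r\le1-c.\tag{12}$$
This is clear if $|X'|<M$. Otherwise $\Sigma_{X'}\preceq\Sigma_X/q$ and $f^{\mathsf T}\Sigma_{X'}f\le2e^{-2s}$, so
$$\det\Sigma_{X'}\le2e^{-2s}q^{-M}\det\Sigma_X.$$
Maximality of $X$ now gives $(\theta+M)\log(1/q)\ge2s-\log2$. As $M\le r\Lambda$, this proves (12).

*Construction of a null vector.* At least half of the columns $a\in X$ satisfy $\|\Sigma_X^{-1/2}a\|_2^2\le2M$. Lemma 3 gives $J\subset X$ with $L/3\le|J|\le L$, and signs $\epsilon$, such that
$$\|\Sigma_X^{-1/2}A_J\epsilon\|_2\le e^{-2s}.$$
The columns in $J$ are independent. Complete them to a basis by a set $R\subset X\cup\{\eta e_1,\dots,\eta e_M\}$ of largest volume modulo their span. Each vector of $X\cup\{\eta e_k\}$ then has $R$-coordinates of magnitude at most one.

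Let $f_i$, $i\in J$, be the coordinate functionals of this basis. Since $|\langle f_i,A_J\epsilon\rangle|=1$, we have $f_i^{\mathsf T}\Sigma_Xf_i\ge e^{4s}$. Draw $a^1,\dots,a^r$ independently and uniformly from $X$, and use independent random signs to form
$$y=\sum_{l=1}^r\pm a^l+\eta\sum_{k=1}^M\pm e_k.$$
For each $i$, either $\eta\|f_i\|_2\ge e^s$, or (12) shows that $\max_l|\langle f_i,a^l\rangle|\ge e^s$ with probability at least $c$. A sum with random signs is at least as large in magnitude as its largest term with probability at least $1/2$. So for some outcome, $|\langle f_i,y\rangle|\ge e^s/\sqrt M$ for at least $cL$ indices $i\in J$.

Subtract the defining expression for $y$ from its expansion in the basis. This gives a null vector $z$ such that:

- at most $M+r$ entries outside $E$ are nonzero;
- entries in $E$ have magnitude at most $3M\eta$;
- entries outside $J$ have magnitude at most $3M$;
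- at least $cL$ entries in $J$ have magnitude at least $3Me^{s/2}$.

Apply Lemma 1 to a set $T$ of $M+r$ indices containing the support outside $E$. Both $\kappa$ and $\|z_{T^c}\|_p^p$ are at most $(3M)^p$. We obtain $cL(e^{ps/2}-1)\le2r$, which proves (5). ∎

## 5. SUFFICIENT CONDITION FOR GAUSSIAN BASES

We use the standard bound [11] that, for $k\le M$, the singular values of an $M\times k$ matrix with independent $\mathcal N(0,1/M)$ entries lie within $\sqrt{k/M}+x$ of one. Each side fails with probability at most $e^{-Mx^2/2}$.

Scale a nonzero null vector $z$ so that its $M$ largest entries have mean square one, and define
$$n(t)=\#\{i:|z_i|\ge e^{-t}\},\qquad D(t)=(M+1-n(t))^+.$$
The measure $S(A)$ of [1] controls one order statistic of $z$. The next lemma controls them jointly.

**Lemma 4 (Order statistics of null vectors)** *Let $A$ be Gaussian, with $N\ge2M\ge4L$. With probability at least $1-2e^{-M}$ the following holds. For every $p\in(0,1]$ and every scaled null vector violating (3),*
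$$\int_0^tD(u)\,du\le(M+1-D(t))\Lambda+\Theta\qquad(0\le t\le t_1),\tag{13}$$
*where $\Theta=CM\log(e\Lambda)$ and $t_1=p^{-1}\log(e\Lambda)$.*

*Proof.* By a union bound, all $M$-column submatrices have norm at most $C\sqrt\Lambda$, except with probability $e^{-M}$. It suffices to treat integers $t\ge1$ with $n=n(t)\le M$. Indeed, rounding $t$ down changes the integral by at most $M+1$, and the integral stops growing once $n(t)>M$.

Put $\delta=e^{-t}$ and $F=\{i:|z_i|\ge\delta\}$. Since $z$ violates (3), $\|z\|_p^p\le2M$. Thus
$$\|z_{F^c}\|_1\le2M\delta^{1-p}\le2e\Lambda M\delta.$$
Splitting these entries, in decreasing order, into blocks of size $M$ gives $\|Az_F\|_2\le C\Lambda^{3/2}\sqrt M\delta$.

Consider the vectors $x=\gamma z_F+v$ in $\mathbb R^F$ with $1\le\gamma\le2$ and $\|v\|_\infty\le\delta$. They fill a volume of at least $\delta^{n-1}$, because $\|z_F\|_\infty\ge1$. Each satisfies $|x_i|\le3|z_i|$ and
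$$\sqrt M/2\le\|x\|_2\le3\sqrt M,\qquad\|Ax\|_2\le C\Lambda^{3/2}\sqrt M\delta.\tag{14}$$

Let $\beta=\Lambda/(\Lambda+1)$, and let $Y_{F,t}$ be the integral of $\prod_{i\in F}\max(1,|x_i|^{-\beta})$ over all $x\in\mathbb R^F$ satisfying (14). With $\sigma=\sum_{i\in F}\log^+(1/|z_i|)$, we have shown
$$Y_{F,t}\ge3^{-M}\delta^{n-1}e^{\beta\sigma}.$$

On the other hand, $\Pr(\|Ax\|_2\le a\|x\|_2)\le(a\sqrt e)^M$ for fixed $x\ne0$. Bounding the indicator of $\|x\|_2\le3\sqrt M$ by $e^{9M-\|x\|_2^2}$ gives $\mathbb EY_{F,t}\le(C\Lambda^3\delta)^M$. By Markov's inequality, except with probability $e^{-M}$, all $F$ and $t$ satisfy
$$Y_{F,t}\le(C\Lambda^3\delta)^M\binom Nn Me^M(\Lambda+1)e^{(1-\beta)t}.$$
Compare the two bounds, using $\log\binom Nn\le n\Lambda+L$ and $M+1-n\ge1$. This yields
$$\beta\big[(M+1-n)t+\sigma\big]\le n\Lambda+CM\log(e\Lambda).$$
The bracket equals $\int_0^tD$. Dividing by $\beta$ proves (13). ∎

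*Proof of the lower bounds in Theorems 1 and 2.* Suppose $z$ violates (3). Note that $mL=M+1-L$, and put $\tilde D=\min(D,mL)$.

The $L$ largest entries of $z$ contribute at most $L+pM/2$ to $\|z\|_p^p$. The next $mL$ entries contribute at least $mL-p\int_0^\infty e^{-pt}\tilde D(t)\,dt$. Therefore
$$p\int_0^\infty e^{-pt}\tilde D(t)\,dt\ge r-pM/2.\tag{15}$$
Since $\tilde D$ is nonincreasing, the integral is at most $\int_0^{1/p}\tilde D$, which is at most $CM\Lambda$ by (13). A violation thus requires $p\ge cr/(M\Lambda)$. This completes the proof of Theorem 1.

For Theorem 2, put $\lambda=p\Lambda$ and $I(t)=\int_0^t\tilde D$. On $[0,t_1]$, (13) gives
$$I'\le\min\big(mL,\ M+1+(\Theta-I)/\Lambda\big).$$
Hence $I$ is bounded by the solution of the corresponding equation starting at zero. The derivative of that solution is $mL$ until $t_0=(L\Lambda+\Theta)/(mL)$, and $mLe^{-(t-t_0)/\Lambda}$ afterwards. Integration by parts gives
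$$p\int_0^{t_1}e^{-pt}\tilde D(t)\,dt\le mL\left(1-\frac{e^{-pt_0}}{1+\lambda}\right).$$
The range $t>t_1$ contributes at most $e^{-pt_1}I(t_1)/t_1=O(pM)$. Substituting into (15) and taking logarithms,
$$\log m\le\frac\lambda m+\log(1+\lambda)+O\!\left(\lambda\frac{\log\Lambda}{\Lambda}\right).$$
For fixed $\varepsilon\in(0,1)$, this is eventually false at $\lambda=(1-\varepsilon)\lambda(m)$. So (3) holds at that exponent with probability tending to one. ∎

## 6. NECESSARY CONDITION FOR GAUSSIAN BASES

We work in the limit of Theorem 2. Fix a small $\gamma>0$; constants here may depend on $\gamma$ and on the bound for $M/L$.

We first show that an almost exact dependence can be planted in $A$ without noticeably changing its law. This uses the second moment method for spiked Wishart matrices [12].

Let $L\le j\le M$, with $t=M+1-j\to\infty$, and set
$$\delta=\exp\big(-(1-\gamma)j\Lambda/t\big).$$
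Fix $j$ disjoint groups of $n_0=\lfloor N/j\rfloor$ indices. Choose one index uniformly from each group, give these indices independent values uniform on $[-2,-1]\cup[1,2]$, and normalize to obtain a unit vector $h$. Its nonzero entries have magnitudes between $1/(2\sqrt j)$ and $2/\sqrt j$.

**Lemma 5 (Planting a dependence)** *If $G$ is Gaussian and independent of $h$, the total variation distance between the laws of $G$ and $G(I-(1-\delta)hh^{\mathsf T})$ tends to zero.*

*Proof.* Let $h'$ be an independent copy of $h$, and put $\rho=\langle h,h'\rangle$. A Gaussian integral shows that the second moment of the likelihood ratio is
$$\mathbb E\big(1-(1-\delta^2)^2\rho^2\big)^{-M/2}.\tag{16}$$
It suffices to bound this by $1+o(1)$. The number $k$ of common support indices is binomial with parameters $j$ and $1/n_0$. We distinguish three ranges.

The range $k\ge(1-\gamma/2)j$ has probability at most $2^jn_0^{-(1-\gamma/2)j}$. The integrand is at most $\delta^{-(t+1)}(1-\rho^2)^{-(j-2)/2}$. Given its support, $h$ has density at most $C^j$ relative to uniform measure on the sphere, so the last factor has conditional mean at most $C^j$. This range contributes at most $\exp(-(\gamma/2-o(1))j\Lambda)$.

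For smaller $k$ we have $\rho^2\le1-\gamma/8$, so the integrand is at most $e^{4M\rho^2/\gamma}$. Given the supports and magnitudes, $\rho$ is a sum of $k$ terms with independent signs, each of magnitude at most $4/j$.

If $j/\Lambda<k<(1-\gamma/2)j$, the integrand is at most $e^{Ck}$, while the value $k$ has probability at most $(e\Lambda/n_0)^k$. These terms sum to $o(1)$.

If $k\le j/\Lambda$, then $\rho$ is subgaussian with variance parameter at most $16/(j\Lambda)=o(1/M)$. The conditional mean of $e^{4M\rho^2/\gamma}$ is therefore $1+o(1)$. ∎

*Proof of the upper bound in Theorem 2.* Fix $\varepsilon>0$ and put $\lambda=p\Lambda=(1+\varepsilon)\lambda(m)$. By Lemma 5, it suffices to violate (3) in the planted model. The estimates below hold with probability tending to one.

Condition on $h$, and let $S$ be its support. Let the columns of $U$ be an orthonormal basis for the vectors supported on $S$ and orthogonal to $h$. Then $y=Ah$, $AU$ and $A_{S^c}$ are independent. The last two are Gaussian, and $\|y\|_2\le2\delta$. Passing to subsequences leaves two cases.

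*Case 1: $r=o(L)$.* Take $t=\lceil\sqrt{rL}\rceil$, $j=M+1-t$ and $q=\lfloor\gamma r\rfloor$. Form an $M\times(M+q)$ matrix $B$ from $AU$ and $t+q$ columns outside $S$.

By the inverse Wishart identity, the least norm solution of $Bv=y$ has squared norm distributed as $M\|y\|_2^2/\chi^2_{q+1}$. Hence
$$\|v\|_2\le\delta\sqrt{M\Lambda/r}=e^{-d},\qquad td=(1-\gamma-o(1))M\Lambda.$$
In particular, $d\to\infty$, $pd\to0$ and $\log(j/t)=o(d)$.

Subtracting this representation of $y$ from $h$ gives a null vector supported on $M+1+q$ indices. Multiply it by $\sqrt j$. All but $o(j)$ of its entries in $S$ have magnitude at least $1/4$, so $\kappa\ge4^{-p}$ in Lemma 1. Its $t+q$ entries outside $S$ have mean $p$-th power at most $(\sqrt{j/t}\,e^{-d})^p$. If (3) held, Lemma 1 would give
$$r+q\ge t\Big(1-\big(4\sqrt{j/t}\,e^{-d}\big)^p\Big)=(1-\gamma-o(1))\,pM\Lambda.$$
But $pM\Lambda\sim(1+\varepsilon)r$. This is a contradiction when $\gamma$ is small.

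*Case 2: $r/L$ has a positive limit.* Take $j=L$ and $t=mL$, and put $\Lambda'=(1-\gamma)\Lambda$. We represent $y$ by a threshold version of orthogonal matching pursuit [13].

Let $V_0$ be the range of $AU$, and scan the columns outside $S$. After $i$ acceptances, let $V_i$ be the span of $V_0$ and the accepted columns, and let $y_i$ be the projection of $y$ on $V_i^\perp$. This space has dimension $t-i$. Accept the next column if including it multiplies the residual norm by at most $\exp(-\Lambda'/(t-i-1))$.

For a fresh column, the squared ratio of residual norms has the $\mathrm{Beta}((t-i-1)/2,1/2)$ law. The acceptance probability is therefore at least $ce^{-\Lambda'}/\sqrt\Lambda$. We obtain $n=\lfloor(1-\gamma)t\rfloor$ acceptances after scanning $o(N)$ columns, and
$$\|y_i\|_2\le2\delta(1-i/t)^{\Lambda'}\qquad(0\le i\le n).\tag{17}$$

Acceptance depends only on the direction of a column's component in $V_i^\perp$. It does not affect the length of that component or the component in $V_i$. Thus $AU$ together with the accepted columns has the same Gram matrix law as $L-1+n$ independent Gaussian columns. Its smallest singular value is bounded below.

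Use $2(t-n)$ unscanned columns to cancel the component $y_n$. Their projections on $V_n^\perp$ have smallest singular value bounded below, so the coefficients and the resulting vector both have norm $O(\|y_n\|_2)$. Represent what remains of $y$ using $AU$ and the accepted columns. All the coefficients together have norm $O(\delta)$, and those of the accepted columns after the $i$-th have norm $O(\|y_i\|_2)$.

Subtract this representation from $h$ to obtain a null vector $z$. Since $\delta\to0$ and $p\to0$,
$$\|z_S\|_p^p\ge(1-o(1))L^{1-p/2}.$$
Split the accepted columns into consecutive blocks of size $\lceil\gamma t\rceil$, and treat the additional columns as one more block. Hölder's inequality on each block, together with (17), gives
$$\|z_{S^c}\|_p^p\le(1+o(1))L^{1-p/2}\,m\,e^{-(1-\gamma)\lambda/m}\left(\frac1{1+(1-\gamma)\lambda}+3\gamma\right).$$
By (6), $me^{-\lambda/m}/(1+\lambda)$ has a limit smaller than one. For small $\gamma$, the vector $z$ therefore violates (3). ∎

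## 7. CONCLUSION

Equivalence of the $\ell_0$ and $\ell_p$ problems near the uniqueness limit is governed by the surplus $M-2L+1$. A Gaussian basis needs asymptotically $2pL\log(N/L)$ surplus rows when this surplus is small compared with $L$. In the range of Theorem 1, no basis improves on the Gaussian exponent by more than a factor $O(\log^2M)$, or by more than an absolute constant when $N$ is large. We have not removed the factor $\log^2M$ for intermediate $N$, and the exact constant for the best basis remains open.
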